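# Decoy Sketches: Across-Silo User-Level Differential Privacy without Homomorphic Encryption, and the Price of Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning, user-level differential privacy requires scaling down users who contribute to many silos, without telling a silo who these users are. The existing solution applies homomorphic encryption to every coordinate of every user's update. We show that encryption is not needed to match a central curator's error in summing the updates.

Consider $S$ semi-honest silos, $n$ users, updates in the unit ball of $\mathbb R^d$, and coalitions of up to $t$ silos. We give an information-theoretically private protocol in which each silo exchanges $\tilde O((n+d)S^2/\epsilon^2)$ bits with a coordinator. The coordinator is either trusted or emulated by an honest majority at polynomial extra cost in $S$. If each user occurs in at most $m$ silos and $d$ is at least polylogarithmic, the error of the sum is $O(\sqrt{m(m+t)\,d\log(1/\delta)}/\epsilon)$. Without collusion, this is the error of the central Gaussian mechanism up to a constant.

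The dependence on $t$ is necessary. For large populations and $\delta\ll1/n$, every information-theoretically private protocol in which each silo uploads $o(nd/t^2)$ bits has error $\Omega(\sqrt{m(m+t)d}/\epsilon)$, even with a trusted coordinator.

## 1 Introduction

In cross-silo federated learning (FL), a few institutions train a common model, and one person may have records at several of them. Kato et al. [1] introduced user-level differential privacy (ULDP) for this setting. Their algorithm, ULDP-AVG, multiplies the update of each user in each silo by a weight, and requires each user's weights to sum to one.

Uniform weights need no coordination, but they lose a factor of $S$ in accuracy when most users belong to a single silo. Better weights depend on where else a user has records, which is itself sensitive. Kato et al. therefore apply the weights under Paillier encryption. This takes a public-key operation for every user and every model parameter, and they leave more scalable protocols open. We ask: *can contributions be bounded across silos without encryption, without revealing who is affected, and without uploading every user's update?*

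There is reason to expect a negative answer. Subtracting a user's update from a silo's sum amounts to retrieving it without naming the user. This is single-server private information retrieval, which requires either linear communication or a computational assumption [2].

The obstacle disappears because the subtraction is only needed underneath the privacy noise. We build the noise from random vectors and bias a few of their signs so that the noise itself carries the correction. The biased vectors are hidden among *decoys*, which several silos share.

Our contributions are as follows.

- We give a protocol that is private on all inputs against any $t$ semi-honest silos of unbounded computing power (Theorem 1). Its communication is linear in $n+d$. An honest majority can replace its coordinator (Theorem 3).
- Its noise adapts to the largest total contribution of a user, ignoring a few outliers (Theorem 2). For $t=1$ it is within a constant of the central Gaussian noise at that level.
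- For $n\ge td/\epsilon^2$, $n/\log n\gg t^2$ and $\delta\ll 1/n$, we prove a lower bound against all interactive protocols that upload $o(nd/t^2)$ bits per silo (Theorem 4). It matches our error up to $O(\sqrt{\log(1/\delta)})$. Encrypted weights have no dependence on $t$. So in this regime, and in high dimension, encryption improves the error by a factor of $\sqrt{1+t/m}$, up to logarithms.

The protocol does not reproduce everything in [1]. It hides participation up to differential privacy, whereas encryption hides it completely. It rescales only the outlying users. Our results are theoretical, and we make no claim about practical running time.

## 2 Background & Preliminaries

### 2.1 Cross-silo federated learning

There are $S\ge2$ silos and $n$ user identifiers. Silo $s$ holds a possibly empty set of records $R_{s,u}$ for user $u$. From $R_{s,u}$ alone it computes a weight $w_{s,u}\in[0,1]$ of logarithmic bit length, which is zero if the set is empty. In each of $T$ rounds it computes, from $R_{s,u}$ and the earlier outputs, an update $x_{s,u}\in\mathbb R^d$ with $\|x_{s,u}\|\le w_{s,u}$. A weighted, clipped model delta is an example.

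The *load* of user $u$ is $W_u=\sum_s w_{s,u}$. The weights are uncoordinated, so a load can be as large as $S$. Each round publishes an estimate $y$ of $\sum_{s,u}x_{s,u}$.

The *summation problem* is the case $T=1$ in which each nonempty $R_{s,u}$ is one vector $x_{s,u}$ of the unit ball and has weight 1. An input is *$m$-sparse* if every user occurs in at most $m$ silos. We write
$$\mathrm{err}_m=\sup_{m\text{-sparse inputs}}\Big(\mathbb E\,\big\|y-\textstyle\sum_{s,u}x_{s,u}\big\|^2\Big)^{1/2}.$$
Vector norms are Euclidean and matrix norms are operator norms. The notation $\tilde O$ hides logarithmic factors in all parameters.

### 2.2 Differential privacy

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability that the other does, plus $\delta$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

We use three facts about the Rényi divergence $\mathrm D_\alpha$ [3].

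- Bounds on it add under adaptive composition.
- $\mathrm D_\alpha(\mathcal N(a,\tau^2I)\,\|\,\mathcal N(a',\tau^2I))=\alpha\|a-a'\|^2/(2\tau^2)$.
- A bound $\beta$ in both directions implies $(\beta+\ln(1/\delta)/(\alpha-1),\delta)$-closeness.

We also use the one-dimensional case of Caffarelli's contraction theorem.

**Lemma 1** ([4]). *Let $e^{-U}$ and $e^{-V}$ be probability densities on $\mathbb R$ with $U''\le p$ and $V''\ge p'>0$. The increasing map that transports the first to the second is $\sqrt{p/p'}$-Lipschitz.*

### 2.3 Differentially private FL and secure computation

Work on user-level learning [5] and contribution bounding [6] assumes that a user's records are held in one place. Cross-silo work has mostly protected single records [7]. Liu and Li [8] study how leakage about a person accumulates over uncoordinated silos.

Differential privacy of a coalition's view was studied by Beimel, Nissim and Omri [9]. McGregor et al. [10] separated its computational and information-theoretic versions for two parties. Their separation disappears if a trusted party is available. Ours persists, and comes from limited bandwidth. Patel, Persiano and Yeo [11] show that differentially private *exact* retrieval still has linear cost for constant $\epsilon$, in a balls-and-bins model.

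Our protocol borrows two ideas. Encoding a vector in a biased choice among shared random vectors is standard in local privacy [12, 13]. Hiding one biased sample among unbiased ones underlies amplification by shuffling [14] and by random allocation [15]; see also [16]. Those works protect the data holder from the aggregator. Here the aggregator's choice must be hidden from the data holder.

Our lower bound combines fingerprinting [17], the information-complexity treatment of set disjointness [18], and a matrix version of the conditioning argument used in correlation rounding [19].

## 3 Framework

### 3.1 Trust model and assumptions

As in [1], parties are semi-honest, channels are private, and identifiers are already linked across silos. Up to $t$ silos may pool their views, where $1\le t\le S$. The no-collusion assumption of [1] is the case $t=1$.

We first let the silos interact with a trusted *coordinator*, which broadcasts the outputs. Theorem 3 removes it. For lower bounds this model is the most general one, since the coordinator can relay messages and distribute correlated randomness.

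### 3.2 Privacy definition

The *view* of a set of silos consists of their inputs, randomness and messages, together with all outputs.

**Definition 1.** A protocol is *$(\epsilon,\delta,t)$-ULDP* if the following holds for every set $A$ of at most $t$ silos and every user $u$. On any two inputs that differ only in $(R_{s,u})_{s\notin A}$, the views of $A$ are $(\epsilon,\delta)$-close.

The case $A=\emptyset$ is ULDP of the outputs, as in [1]. The other cases prevent silos from learning about a user's records elsewhere.

### 3.3 Baseline methods

Table 1 lists three baselines for summation.

1. Use weights $1/S$ and rescale the result [1].
2. Upload every update to the coordinator.
3. Use the encrypted weighting step of [1]. The coordinator sends additively homomorphic encryptions of one scaling factor per user, and each silo returns its encrypted weighted sum. The coordinator decrypts and adds Gaussian noise.

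In the third method, efficient silos cannot distinguish the ciphertexts from encryptions of zero. It is therefore computationally private for every $t$.

**Table 1.** Summation on $m$-sparse inputs, omitting logarithmic factors.

| Method | Error | Communication per silo | Computational assumption |
|---|---|---|---|
| Uniform weights | $S\sqrt d/\epsilon$ | $d$ | none |
| Upload everything | $m\sqrt d/\epsilon$ | $nd$ | none |
| Encrypted weights | $m\sqrt d/\epsilon$ | $n+d$ ciphertexts | homomorphic encryption |
| **Protocol 1** | $\sqrt{m(m+t)d}/\epsilon$ | $(n+d)S^2/(t\epsilon^2)$ | none |

## 4 Private Weighting with Decoy Sketches

### 4.1 The protocol

Fix an odd, nondecreasing, 1-Lipschitz, piecewise polynomial $C^2$ function $\psi$ that equals the identity on $[-1/4,1/4]$ and is constant on $[1/2,\infty)$. Then $|\psi|\le1/2$.

Let $J=\lceil\log_2S\rceil+1$. Choose an integer $\ell\ge(2J/\epsilon)\ln(3/\delta)$, the number of outliers to tolerate. For a sufficiently large absolute constant $c_1$, set
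$$\sigma=\frac{19\sqrt{T\ln(4/\delta)}}{\epsilon},\qquad \Lambda=\ln\frac{100\,ST\ell}{\delta},$$
$$q=\lceil\max(S/t,\,4\Lambda)\rceil,\qquad k=\lceil c_1\ell^2\Lambda(S+q)\rceil .$$

---

**Protocol 1: Decoy sketches**

**1. Setup.**

(a) The silos send their weights. For each $\nu\in\{1,2,4,\dots,2^{J-1}\}$, the coordinator computes $\#\{u:W_u>\nu\}+\eta_\nu$. The $\eta_\nu$ are independent, with density proportional to $e^{-\epsilon|\eta|/(2J)}$ on $[-\ell,\ell]$. It publishes the least $\nu$ for which this value is at most $2\ell$, and calls it $C$.

(b) It sets $\gamma=\sigma\sqrt{C/(kq)}$ and computes the secret factors $\lambda_u=\min(1,C/W_u)$, with $\lambda_u=1$ if $W_u=0$.

(c) It arranges $8tq$ *decoy slots* in $2q$ groups of size $4t$. Independently for each silo and each group, it assigns the silo a uniformly random slot of that group.

**2. Each training round.**

(a) For each of $k$ blocks, the coordinator draws independent $\mathcal N(0,I_d)$ vectors: one *decoy* per slot and one *probe* per silo. For each block, silo $s$ receives its $2q$ decoys and its probe, in a fresh uniformly random order.

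(b) Silo $s$ returns $X_s=\sum_ux_{s,u}$. It also returns $\langle z,x_{s,u}\rangle$ for every user $u$ and every vector $z$ it received.

(c) Define
$$h_s=\sum_u(1-\lambda_u)x_{s,u},\qquad a_s=-\frac{h_s}{k\gamma}.$$
The coordinator independently draws a sign $\chi_z\in\{\pm1\}$ for each vector $z$. The sign of a decoy is uniform. The sign of a probe $z$ of silo $s$ has mean $\psi(\langle a_s,z\rangle)$, which can be computed from the replies in (b).

(d) Summing once over every decoy and probe, it publishes
$$y=\sum_sX_s+\gamma\sum_z\chi_z z+\mathcal N(0,\sigma^2C^2I_d).$$

---

The coordinator never receives $h_s$, but the signed probes of silo $s$ add approximately $-h_s$ to the mean of $y$. A silo may be able to read the signs of its own vectors from $y$. It cannot tell its probes from its decoys, so the bias it observes is diluted by a factor of order $q$.

Separate decoys for each silo would multiply the noise variance by $S$. Sharing lets one decoy serve many silos. Colluding silos can recognize the vectors they have in common, so each decoy goes to only a $1/(4t)$ fraction of the silos. This is the source of the factor $t$ in the variance.

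### 4.2 Theoretical analysis

All proofs are in the Appendix.

**Theorem 1 (Privacy).** *Protocol 1, run for $T$ rounds, is $(\epsilon,\delta,t)$-ULDP.*

**Theorem 2 (Accuracy).** *Let $W^*$ be the $(\ell+1)$-th largest load, or zero if $n\le\ell$. Then $C\le2\max(1,W^*)$, and at most $3\ell$ users have $\lambda_u<1$. Conditioned on the past, each output has the law of*
$$\sum_{s,u}\lambda_ux_{s,u}+\xi+\rho,$$
*where $\xi\sim\mathcal N(0,\tau^2I_d)$ with $\tau^2\le\sigma^2(C^2+9tC)$, and $\mathbb E\|\rho\|^2\le1$. If every $\lambda_u$ equals 1, then $\rho=0$.*

**Theorem 3 (Implementation).** *Up to inverse-polynomial rounding error in the outputs, Protocol 1 can be run with the same privacy guarantee so that, per round, each silo uploads $\tilde O(Mn+d)$ bits and downloads $\tilde O(Md)$ bits, where $M=\ell^2S^2/t$.*

*If $t\le S/2$, the silos and an untrusted server can run it without a coordinator, privately against any $t$ of these $S+1$ parties. This takes $\mathrm{poly}(S,\ell,\log(ndT/\delta))\cdot(n+d)$ bits per round and no computational assumption.*

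**Corollary 1.** *Take the least admissible $\ell$, and let $d\ge\log^2S\cdot\log(1/\delta)$. For the summation problem, and for every $m$ simultaneously,*
$$\mathrm{err}_m=O\big(\sqrt{m(m+t)\,d\log(1/\delta)}/\epsilon\big).$$

This holds because $C\le2m$ on an $m$-sparse input, and the factors $\lambda_u$ change the sum by at most $3\ell m$.

**Remark 1 (Training).** Consider a convex, $G$-Lipschitz loss on a convex domain of diameter $\Delta$. Let $w_{s,u}=\min(1,|R_{s,u}|/K)$, and let $x_{s,u}$ be $w_{s,u}/G$ times the average subgradient over $R_{s,u}$.

Suppose every user has at most $K$ records in total, spread over the silos in any way. Then $C=1$ and no user is rescaled. So $Gy/n$ is a subgradient of the total loss divided by $nK$, plus Gaussian noise. The standard bound for projected stochastic subgradient descent gives expected excess empirical risk
$$O\Big(G\Delta\Big(\frac1{\sqrt T}+\frac{\sqrt{t\,d\log(1/\delta)}}{\epsilon n}\Big)\Big).$$
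This does not depend on $S$. Privacy holds whether or not users respect the bound $K$.

## 5 The Price of Collusion

The next theorem allows any number of exchanges, unlimited downloads and unlimited computation. Messages are self-delimiting.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $1\le m,t\le S$, and suppose that*
$$n\ge td/\epsilon^2,\qquad n/\log_2(2n+1)\ge t^2/c,\qquad \delta\le c/n .$$
*Then every $(\epsilon,\delta,t)$-ULDP summation protocol in which each silo uploads at most $c\,nd/t^2$ bits has*
$$\mathrm{err}_m=\Omega\big(\sqrt{m(m+t)\,d}/\epsilon\big).$$

Under these conditions, Protocol 1 meets the upload limit once $d$ exceeds $tS^2/\epsilon^2$ by a polylogarithmic factor. Its error is then optimal up to $O(\sqrt{\log(1/\delta)})$. When $m=1$ and all coalitions are allowed, the optimal error is $\sqrt S$ times that of encrypted weights, up to logarithms.

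The idea of the proof is as follows. To cancel a user who occurs in many silos, the coordinator must move the output along its estimate of that user's update in each silo. Each silo can compute this estimate from its own transcript. To hide the move, the error must also be large in that direction on ordinary inputs. A coalition can filter out the directions its members already know, so the same noise cannot hide the move from $t$ silos at once.

## 6 Conclusion

Outlying users can be scaled down across silos, without identifying them to the silos, using no computational assumption and communication linear in $n+d$. Without collusion this costs a constant factor in noise. Against $t$ colluding silos it costs $\sqrt{1+t/m}$, which is unavoidable for large populations and limited uploads.

We leave open the optimal error for $n<td/\epsilon^2$ and the best dependence of the communication on $S$. We also do not know how to rescale all $n$ users at comparable cost, since our communication is quadratic in $\ell$.

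## Appendix A: Proofs

### A.1 Two lemmas on biased signs

Call $(z,\chi)$ an *$a$-pair* if $z\sim\mathcal N(0,I_d)$ and $\chi\in\{\pm1\}$ has conditional mean $\psi(\langle a,z\rangle)$. The first lemma bounds what a silo learns from its own vectors.

**Lemma 2.** *Let $P_a$ be the law of one $a$-pair and $N-1$ $0$-pairs, independent and listed in uniformly random order. For all $a,a'$ and all $\alpha\ge2$,*
$$\mathrm D_\alpha(P_a\|P_{a'})\le12\alpha\|a-a'\|^2/N .$$

*Proof.* The density of $P_a$ with respect to $P_0$ is
$$p_a=1+\frac1N\sum_{i=1}^N\chi_i\psi(\langle a,z_i\rangle)\in[1/2,\,3/2].$$
Put $V=p_a-p_{a'}$ and $v=\|a-a'\|^2/N$. Under $P_0$ the signs are uniform. Since $\psi$ is 1-Lipschitz, for every real $\beta$,
$$\mathbb E_0e^{\beta V}\le\big(\mathbb E\cosh(\beta\langle a-a',z\rangle/N)\big)^N=e^{\beta^2v/2}.$$

Let $U=V/p_{a'}$. Then $\mathbb E_{a'}U=0$ and $|U|\le2|V|$. Using $(1+U)^\alpha\le e^{\alpha U}$ and $e^x-1-x\le2(\cosh x-1)$, we get
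$$\mathbb E_{a'}(1+U)^\alpha\le1+3\,\mathbb E_0[\cosh(2\alpha V)-1]\le1+3(e^{2\alpha^2v}-1)\le e^{6\alpha^2v}.$$
Take logarithms and divide by $\alpha-1\ge\alpha/2$. ∎

The second lemma shows that a signed probe is nearly a shifted Gaussian. Let $\kappa=\sup|(\ln(1+\psi))''|$, an absolute constant. Write $\hat a=a/\|a\|$, with $\hat a=0$ and $f_a=0$ when $a=0$.

**Lemma 3.** *For every $a\ne0$ there is a function $f_a:\mathbb R\to\mathbb R$ such that, for an $a$-pair, $\chi z$ has the law of*
$$z'+a+f_a(\langle\hat a,z'\rangle)\,\hat a,\qquad z'\sim\mathcal N(0,I_d).$$
*If $\kappa\|a\|^2\le1/2$, then $f_a$ is $\kappa\|a\|^2$-Lipschitz, and $|\mathbb Ef_a(g)|\le2\|a\|e^{-1/(32\|a\|^2)}$ for $g\sim\mathcal N(0,1)$.*

*Proof.* Since $\psi$ is odd, $\chi z$ has density $1+\psi(\langle a,\cdot\rangle)$ with respect to $\mathcal N(0,I_d)$. So only its component along $\hat a$ is affected. That component has a density $e^{-V}$ with $|V''-1|\le\beta:=\kappa\|a\|^2$.

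Let $\Phi$ be the increasing map from $\mathcal N(0,1)$ to this law, and set $f_a(x)=\Phi(x)-x-\|a\|$. Suppose $\beta\le1/2$. Lemma 1, applied to $\Phi$ and to its inverse, gives
$$1-\beta\le(1+\beta)^{-1/2}\le\Phi'\le(1-\beta)^{-1/2}\le1+\beta .$$
This proves the Lipschitz bound.

Gaussian integration by parts gives
$$\mathbb E\Phi(g)=\mathbb E[g\,\psi(\|a\|g)]=\|a\|\,\mathbb E\psi'(\|a\|g).$$
Finally, $0\le1-\mathbb E\psi'(\|a\|g)\le\Pr[\|a\||g|>1/4]\le2e^{-1/(32\|a\|^2)}$. ∎

### A.2 Proof of Theorem 2

The least power of two that is at least $\max(1,W^*)$ has count at most $\ell$, so it passes the test in step 1(a). Any level that passes has count at most $3\ell$. This proves the first two claims, and shows that $\|h_s\|\le3\ell$.

Hence $\|a_s\|^2\le\bar a^2:=9\ell^2q/(k\sigma^2C)$. Since $\sigma,C\ge1$,
$$\bar a^2\le\frac9{c_1\Lambda},\qquad \gamma\sqrt{kS}\,\bar a^2\le\frac{9\sqrt{Sq}}{c_1\Lambda(S+q)}\le\frac5{c_1\Lambda}.\tag{1}$$

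Fix any set $A$ of silos. By Lemma 3, the probes of the silos outside $A$ contribute to $y$ a vector distributed as
$$\gamma\sum_{s\notin A}\sum_{i=1}^k z'_{s,i}-\sum_{s\notin A}h_s+\rho,\qquad \rho=\gamma\sum_{s\notin A}\sum_{i=1}^k f_{a_s}(\langle\hat a_s,z'_{s,i}\rangle)\,\hat a_s,\tag{2}$$
where the $z'_{s,i}$ are independent standard Gaussian vectors.

For large $c_1$, Lemma 3 and (1) give $\|\mathbb E\rho\|\le6S\ell e^{-\Lambda}\le1/4$. By Cauchy–Schwarz, $\rho$ is an $L$-Lipschitz function of the $z'_{s,i}$, where
$$L=\kappa\gamma\bar a^2\sqrt{kS}\le5\kappa/(c_1\Lambda).$$
Independence and the Gaussian Poincaré inequality give $\mathbb E\|\rho-\mathbb E\rho\|^2\le L^2$. By Gaussian concentration, $\|\rho-\mathbb E\rho\|\le L(1+\sqrt{2\Lambda})\le1/4$ except with probability $e^{-\Lambda}$. Therefore
$$\mathbb E\|\rho\|^2\le1,\qquad \Pr[\|\rho\|>1/2]\le e^{-\Lambda}.\tag{3}$$

Now take $A=\emptyset$. The signed decoys are independent standard Gaussians. So the Gaussian terms of $y$ have total variance, per coordinate,
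$$\sigma^2C^2+\gamma^2k(8tq+S)\le\sigma^2(C^2+9tC).$$
If every $\lambda_u$ equals 1, then every $a_s$ is zero and $\rho=0$. ∎

### A.3 Proof of Theorem 1

Fix a coalition $A$ and two inputs as in Definition 1, differing at user $u$. We write $\lambda'_u$, $h'_s$ and $a'_s$ for the values on the second input.

**Setup.** Each count in step 1(a) changes by at most one. Let $\epsilon_0=\epsilon/(2J)$. Each noisy count is $(\epsilon_0,\delta_0)$-private, where
$$\delta_0=\Pr[\eta_\nu>\ell-1]=\frac{e^{\epsilon_0}-1}{2(e^{\epsilon_0\ell}-1)}\le\frac{\delta}{4J}.$$
Thus $C$ is $(\epsilon/2,\delta/4)$-private.

The slot assignment does not depend on the input. In each group, the slot of $s\in A$ is shared with another member of $A$ with probability less than $1/4$. By Hoeffding's inequality, except with probability $te^{-q/4}\le\delta/100$, every $s\in A$ has $q$ slots that no other member has. Fix such an assignment and $q$ such slots for each $s\in A$. Call their decoys the *cover* of $s$.

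**An enlarged view.** Generate the contribution of the outside probes as in (2). In each round, give the coalition:

1. the vectors $z'_{s,i}$, and every decoy that is not in a cover, together with its sign and its positions in the members' lists;
2. for each $s\in A$ and each block, the remaining $q+1$ vectors of its list, in list order, with their signs;
3. the output $y$.

The true view is a function of this enlarged view and the coalition's inputs.

Modify the process by projecting $\rho$ onto the ball of radius $1/2$. By (3), this changes the law of the whole view by at most $Te^{-\Lambda}\le\delta/100$ in total variation. We now bound the divergence of one round of the modified process, for an arbitrary value of $C$ and an arbitrary common history.

**Item 1** has the same law on both inputs.

**Item 2** is independent of item 1. It consists of $k$ independent samples from $P_{a_s}$, with $N=q+1$, for each $s\in A$. For such $s$ the updates agree on the two inputs, so $h_s-h'_s=(\lambda'_u-\lambda_u)x_{s,u}$. By symmetry assume $\lambda_u\ge\lambda'_u$. Then
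$$\sum_{s\in A}\|h_s-h'_s\|^2\le\lambda_u^2\sum_{s\in A}w_{s,u}^2\le\lambda_uW_u\le C .$$
By Lemma 2, the divergence of item 2, in either direction, is at most $12\alpha C/(k\gamma^2q)=12\alpha/\sigma^2$.

**Item 3.** Given items 1 and 2, the output is a vector common to both inputs, plus
$$\sum_{s\notin A}\sum_{u'}\lambda_{u'}x_{s,u'}+\rho+\mathcal N(0,\sigma^2C^2I_d).$$
The double sum differs between the inputs by at most $2C$, and the projected $\rho$ differs by at most $1\le C$. The divergence is therefore at most $9\alpha/(2\sigma^2)$.

**Composition.** Over $T$ rounds the divergence is at most $17\alpha T/\sigma^2$. Take
$$\alpha=1+4\ln(4/\delta)/\epsilon\le5\ln(4/\delta)/\epsilon .$$
The divergence is then at most $\epsilon/4$, so the rounds are $(\epsilon/2,\delta/4)$-private. Together with the setup, the modified views are $(\epsilon,\delta/2)$-close. The two exceptional events add at most $(1+e)\cdot2\delta/100$. Hence the true views are $(\epsilon,0.6\,\delta)$-close. ∎

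### A.4 Proof of Theorem 3

A silo receives $k(2q+1)=O(\ell^2\Lambda^3S^2/t)$ vectors per round. It returns $n$ numbers for each of them, and its sum.

**Finite precision.** Let $\mathsf p$ denote a sufficiently large polynomial in $n,d,S,T,\ell,1/\delta$. Let the real-valued protocol round its outputs to a grid of inverse-polynomial mesh $\zeta$, which is post-processing. The finite protocol also rounds its samples and arithmetic to precision $\zeta'\ll\zeta$, and draws each sample to within total variation $\zeta'$.

Couple the two protocols. As long as their earlier outputs agree, and except with probability $\mathsf p\zeta'$, their noisy counts and sign probabilities differ by at most $\mathsf p\zeta'$. If the signs agree, the same bound holds for the unrounded outputs. The real-valued output has an independent Gaussian summand of variance at least one. So each coordinate lies this close to a rounding boundary with probability $O(\mathsf p\zeta'/\zeta)$.

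An inverse-polynomial $\zeta'$ therefore makes $C$, all signs and all outputs agree, except with any prescribed inverse-polynomial probability below $\delta/100$. When they agree, the finite view is a function of the real-valued view. The slack in A.3 absorbs the exception. Each number has logarithmic length.

**Removing the coordinator.** The coordinator draws samples, permutes lists, evaluates $\psi$ and forms weighted sums. In each round this is a Boolean circuit of size $\mathrm{poly}(S,\ell,\log(ndT/\delta))\cdot(n+d)$.

By [20], parties with private channels can evaluate a circuit, keeping its state secret-shared, so that the view of any semi-honest minority can be perfectly simulated from its own inputs and outputs. The cost per gate is polynomial in the number of parties. We apply this with $S+1>2t$ parties. The server has no input and receives only the public outputs, so Theorem 1 gives the claim. ∎

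### A.5 Proof of Theorem 4

Let $P$ and $Q$ be $(\epsilon,\delta)$-close. For $0\le f\le F$, integrating tail probabilities gives
$$\mathbb E_Qf\le e^\epsilon\,\mathbb E_Pf+\delta F.\tag{4}$$
For $|f|\le F$, applying this in both directions to the positive and negative parts gives
$$|\mathbb E_Pf-\mathbb E_Qf|\le2\epsilon\,\mathbb E_Q|f|+2\delta F.\tag{5}$$
We use these inequalities for fixed neighboring inputs and then average over the inputs. The statistic $f$ may therefore depend on the data as well as on the view.

The main step is the following lemma.

**Lemma 4.** *Let $c$ be sufficiently small. Suppose that $n\ge bd/\epsilon^2$, $n/\log_2(2n+1)\ge b^2/c$ and $\delta\le c/n$. Every $(\epsilon,\delta,b)$-ULDP summation protocol for $2b$ silos, each uploading at most $cnd/b^2$ bits, has $\mathcal E:=\mathrm{err}_1=\Omega(\sqrt{bd}/\epsilon)$.*

*Proof.* All vectors held by silos will be independent and uniform on $\{\pm d^{-1/2}\}^d$. We make three changes that preserve privacy and do not increase $\mathcal E$.

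- The coordinator supplies all randomness $\omega$, so the silos are deterministic.
- The output is projected onto the ball of radius $n$.
- Each silo also uploads its sum $X_s$, which the coordinator ignores.

Each silo now uploads at most $B=3cnd/b^2$ bits. The error $r=y-\sum_sX_s$ is determined by the transcripts.

**Step 1: What the transcripts reveal.** Let $I_s$ be the set of users of silo $s$, and let $\Pi_s$ be its transcript. Let $\mathcal X_s$ be the set of assignments of vectors to $I_s$ that are consistent with $\Pi_s$. Let $\mu_{s,u}$ be the average of $x_{s,u}$ over $\mathcal X_s$. It is a function of the view of silo $s$, and $\sum_{u\in I_s}\mu_{s,u}=X_s$.

Let $\mathcal F$ be generated by $\omega$, all user sets and all transcripts. Consistency with a transcript constrains each silo's input separately. So, given $\mathcal F$, the silos' inputs are independent and uniform on the sets $\mathcal X_s$. This holds for any user sets, disjoint or not. In particular, $\mathbb E[x_{s,u}\mid\mathcal F]=\mu_{s,u}$.

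Fix $\omega$, the user sets and the other silos' inputs. The sets $\mathcal X_s$ that can occur partition the assignments to $I_s$ into at most $2^B$ classes. Hence $\mathbb E[d|I_s|-\log_2|\mathcal X_s|]\le B$. Subadditivity of entropy and Pinsker's inequality, applied to each coordinate, give
$$\mathbb E\operatorname{tr}Q_s\le2B/d,\qquad\text{where } Q_s=\sum_{u\in I_s}\mu_{s,u}\mu_{s,u}^\top .\tag{6}$$

Put $\theta=2bd/n$. A coalition $A$ can compute the matrix
$$K_A=\Big(I+\theta\sum_{j\in A}Q_j\Big)^{-1}\preceq I,$$
which damps the directions known to its members.

**Step 2: One more silo adds little.** Let $P$ be the experiment in which each user independently joins one uniformly random silo. Put $\Sigma_s=\sum_{u\in I_s}x_{s,u}x_{s,u}^\top$.

For a unit vector $z$ and a uniform $x$, the variable $\sqrt d\langle z,x\rangle$ is 1-sub-Gaussian. So $\mathbb Ee^{d\langle z,x\rangle^2/4}\le\sqrt2$, and $\mathbb E_Pe^{d\,z^\top\Sigma_sz/4}\le e^{n/(4b)}$. A $1/4$-net of the sphere with at most $9^d$ points gives
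$$\mathbb E_P\max_s\|\Sigma_s\|\le\frac8d\Big(\ln(2b)+d\ln9+\frac n{4b}\Big)=O(1/\theta).$$

We have $Q_s\preceq\mathbb E[\Sigma_s\mid\mathcal F]$, and $r$ is $\mathcal F$-measurable. The error guarantee holds for each fixed input. Therefore
$$\mathbb E_P\big[\|r\|^2\max_s\|Q_s\|\big]\le\mathbb E_P\big[\|r\|^2\max_s\|\Sigma_s\|\big]=O(\mathcal E^2/\theta).\tag{7}$$

For $s\notin A$, the Woodbury identity gives
$$K_A-K_{A\cup\{s\}}=\theta K_AQ_s^{1/2}\big(I+\theta Q_s^{1/2}K_AQ_s^{1/2}\big)^{-1}Q_s^{1/2}K_A\succeq\frac{K_AQ_sK_A}{1/\theta+\|Q_s\|}.\tag{8}$$

Independently of everything else, order the silos uniformly at random and choose $i$ uniformly from $\{0,\dots,b-1\}$. Let $A$ be the first $i$ silos, let $H$ be the last $b$ silos, and let $s$ be uniform in $H$. All expectations below include these choices.

The pair $(A,s)$ has the same law as $A$ together with the $(i+1)$-th silo. Summed over $i$, the left side of (8) then telescopes to at most $I$. With (7), this yields
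$$\mathbb E_P\big[r^\top K_AQ_sK_A\,r\big]=O\big(\mathcal E^2/(b\theta)\big).\tag{9}$$

**Step 3: The test statistic.** Choose a uniformly random user $u^*$. Place all other users as in $P$, and let $X^0$ be the sum of their vectors. Draw independent uniform vectors $v_j$ for $j\in H$, and put $v=\sum_{j\in H}v_j$.

For $F\subseteq H$, let $\mathbb E_F$ denote expectation when $u^*$ has vector $v_j$ in each silo $j\in F$ and is absent elsewhere. When $s\in F$, define
$$Z=\big\langle K_A(y-X^0-v),\ \mu_{s,u^*}\big\rangle .$$
Given the data, $Z$ is a function of the view of $A\cup\{s\}$, a coalition of at most $b$ silos. Also $|Z|\le3n$. We bound $\mathbb E_HZ$ in two ways.

**Step 4: The user must be cancelled.** When $F=H$, we have $y-X^0-v=r$. By Step 1 we may replace $\mu_{s,u^*}$ by $v_s$ inside the expectation. Averaging over $s\in H$ gives
$$b\,\mathbb E_HZ=\mathbb E_H\langle K_A(y-X^0),v\rangle-\mathbb E_H[v^\top K_Av].$$

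We compare with $F=\emptyset$, using privacy against $A$. In that experiment the input is 1-sparse, and $v$ is independent of the execution, with mean zero and covariance $(b/d)I$.

When $F=\emptyset$, the first statistic has mean zero and mean absolute value at most $\mathcal E\sqrt{b/d}$. It is always bounded by $2nb$. By (5), its mean under $F=H$ is at most $2\epsilon\mathcal E\sqrt{b/d}+4cb$.

The second statistic lies in $[0,b^2]$. Since $K_A\succeq I-\theta\sum_{j\in A}Q_j$, inequality (6) gives
$$\mathbb E_\emptyset[v^\top K_Av]=\frac bd\,\mathbb E_\emptyset\operatorname{tr}K_A\ge b\Big(1-\frac{4b^2B}{nd}\Big)=b(1-12c).$$
By (4), its mean under $F=H$ is at least $b(1-13c)/e\ge b/3$. Thus
$$\mathbb E_HZ\le-\frac13+\frac{2\epsilon\mathcal E}{\sqrt{bd}}+4c.\tag{10}$$

**Step 5: The cancellation must be hidden.** The experiment $F=\{s\}$ is $P$ conditioned on $u^*\in I_s$. So, for any function $g$ of a user and the execution,
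$$\mathbb E_{\{s\}}\,g(u^*)=\frac{2b}n\,\mathbb E_P\sum_{u\in I_s}g(u).\tag{11}$$
In this experiment $y-X^0-v=r-(v-v_s)$. The vector $v-v_s$ is centered, independent of the execution, and has covariance at most $(b/d)I$.

Use (11) and $\sum_{u\in I_s}\mu_{s,u}=X_s$, and average over $s\in H$. By Cauchy–Schwarz,
$$|\mathbb E_{\{s\}}Z|=\frac2n\,\Big|\mathbb E_P\Big\langle K_Ar,\sum_{j\in H}X_j\Big\rangle\Big|\le\frac{2\mathcal E}{\sqrt n}\le\frac{2\epsilon\mathcal E}{\sqrt{bd}}.$$
By (11), (9) and (6),
$$\mathbb E_{\{s\}}Z^2\le\frac{2b}n\,\mathbb E_P\Big[r^\top K_AQ_sK_Ar+\frac bd\operatorname{tr}Q_s\Big]\le O\Big(\frac{\mathcal E^2}{bd}\Big)+12c.$$

The inputs for $F=H$ and $F=\{s\}$ differ only in the records of $u^*$ outside $A\cup\{s\}$. So (5) gives
$$|\mathbb E_HZ|\le O\big(\epsilon\mathcal E/\sqrt{bd}\big)+2\sqrt{12c}+6c.\tag{12}$$
For small $c$, inequalities (10) and (12) force $\epsilon\mathcal E/\sqrt{bd}=\Omega(1)$. ∎

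**Completing the proof of Theorem 4.** We distinguish two cases.

*Case $m\le\min(t,S/2)$.* Let $b=\lfloor\min(t,S/2)/m\rfloor$, so that $t/(4m)\le b\le t/m$. Form $2b$ virtual silos, each simulating $m$ real silos that hold identical data. Leave the remaining silos empty, and divide the output by $m$.

The resulting protocol is $(\epsilon,\delta,b)$-ULDP. Its error on 1-sparse inputs is at most $\mathrm{err}_m/m$. Each virtual silo uploads at most $mcnd/t^2\le cnd/b^2$ bits. Lemma 4 gives
$$\mathrm{err}_m=\Omega(m\sqrt{bd}/\epsilon)=\Omega(\sqrt{mtd}/\epsilon),$$
which suffices because $m\le t$.

*Case $m>\min(t,S/2)$.* Here $t<2m$, so it suffices to prove the usual central bound $\Omega(m\sqrt d/\epsilon)$. Give each user an independent uniform vector $x_u$, copied into $m$ fixed silos. Let $y$ be the output divided by $m$ and projected onto the ball of radius $n$. Put $X=\sum_ux_u$ and $\mathcal E=\mathrm{err}_m/m$.

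Compare with the input in which $u$ is absent, using (5) for the statistic $\langle y-(X-x_u),x_u\rangle$. This gives
$$\mathbb E\langle y,x_u\rangle\le2\epsilon\mathcal E/\sqrt d+4c .$$
On the other hand,
$$\frac1n\sum_u\mathbb E\langle y,x_u\rangle=1+\frac1n\mathbb E\langle y-X,X\rangle\ge1-\frac{\mathcal E}{\sqrt n}\ge1-\frac{\epsilon\mathcal E}{\sqrt d}.$$
Hence $\mathcal E=\Omega(\sqrt d/\epsilon)$. ∎
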